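# Which Observations Does a Polynomial Histogram Remember? A Circle Law for Local Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial histogram of order $k$ stores the count $N$ and the first $k$ sample moments of each bin. We ask which individual observations can be recovered from it when $k<N$. We assume independent observations from a density that is asymptotically constant over the bin, with $N\to\infty$ and $k/N$ bounded away from one. If $k=O(\sqrt N)$, no order statistic can be estimated with an error of smaller order than the mean spacing. If $k/\sqrt N\to\infty$, those that can be so estimated are, to first order, the $N-\sqrt{N^2-k^2}$ nearest to the bin edges. With the bin scaled to $[-1,1]$, these are the points $x$ for which $(x,k/N)$ lies outside the unit circle. Away from the circle they are determined with an error exponentially small in $k^2/N$. The exact exponent is derived, with a matching lower bound for all estimators. When $k/N$ has a positive limit, an estimator based on linear programming attains it.

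KEY WORDS: Polynomial histogram, local moments, order statistics, disclosure, power sums, constrained equilibrium measure.

## 1 Introduction

The polynomial histogram of Sagae and Scott (1997) replaces the $N$ observations in a bin by their count and first $k$ moments. It was proposed with massive data sets in mind, and moment summaries are now also used to answer quantile queries (Gan et al., 2018). When $k=0$, the summary hides the positions of the points within the bin. When $k\ge N$, Newton's identities return all of them. In between, the samples that share a given histogram generically form a set of dimension $N-k$ (cf. Melánová, Sturmfels and Winter, 2021). One might therefore expect every observation to remain blurred until $k$ is close to $N$.

In this paper, we show that the observations are instead given up successively, from the edges of the bin inward. Suppose that the density is asymptotically constant over the bin and that $k/N$ is bounded away from one. The process begins when $k$ exceeds the order $\sqrt N$. With the bin scaled to $[-1,1]$, its front is the circle

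$$x^2+(k/N)^2=1 .$$

Outside the circle, with high probability, all samples having the observed moments agree to exponential accuracy. Inside it, no estimator locates an order statistic to within $o(1/N)$.

Most earlier bounds from moments have polynomial accuracy. The Chebyshev–Markov–Stieltjes inequalities (Akhiezer, 1965) bound the distribution function, and Kong and Valiant (2017) bound the Wasserstein error by $O(1/k)$. Anari, Oveis Gharan, Saberi and Srivastava (2017) recover the largest of $N$ nonnegative numbers from $k>\log N$ power sums with relative error $O(k^{-2}\log^2N)$. They also show that this is nearly optimal for worst-case data. The scale $k^2/N$ is familiar from the growth of polynomials bounded at equally spaced points (Coppersmith and Rivlin, 1992).

The closest work is the analysis of the Lanczos method by Kuijlaars (2000), which rests on the constrained equilibrium problem of Rakhmanov (1996). That method computes about $k/2$ Gauss quadrature nodes from $k$ moments. For $N$ equally spaced points and $k/N\to\alpha$, the nodes find the points with $x^2+\alpha^2/4>1$ to exponential accuracy. We use Rakhmanov's measure as well. Our results differ in the following respects: (i) we use the fact that observations have equal weights, which replaces $\alpha/2$ by $\alpha$ and at least quadruples the number of points found; (ii) the region and the exponent are shown to be optimal among all estimators; (iii) the points are random, and no separation is assumed; (iv) the results extend to $k=o(N)$ and locate the onset at $\sqrt N$, with no logarithmic factor.

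Section 2 fixes the notation. Section 3 states and proves the results, and Section 4 evaluates them in examples. Section 5 discusses equal weights, rounding and the accuracy inside the circle.

## 2 Notation and Definitions

Consider a polynomial histogram of $n$ independent observations from a density $f$, with bin width $h$ and bin counts $n_j$. We condition on the counts, select one bin, and rescale it to $[-1,1]$. Its $N$ observations are independent with a common density $g$, and we write them in order as $x_1<\cdots<x_N$. By Lemma 1 of Sagae and Scott (1997), knowing the estimate on this bin is equivalent to knowing $N$ and

$$S_l=\sum_{j=1}^N x_j^{\,l},\qquad l=1,\dots,k. \tag{1}$$

The order $k$, the density $g$ and the rank $i$ under study may all depend on $N$. Put $\alpha=k/N$ and $M=k^2/N$. **Throughout the paper we assume**

$$N\to\infty,\qquad \sup_{[-1,1]}|2g-1|\to0,\qquad \alpha\le\bar\alpha<1. \tag{2}$$

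The second condition holds if $f$ is continuous and positive on a compact interval containing the bin and $h\to0$.

An *estimator* is a measurable, possibly randomized, function of (1). The other bins are conditionally independent of this one, so they count only as randomization. A *matching sample* is a vector $-1\le y_1\le\cdots\le y_N\le1$ with the power sums (1). Define

$$W_i=\max\{|y_i-x_i|: y\text{ is a matching sample}\}.$$

The largest value of $y_i$ over all matching samples is an estimator with error at most $W_i$. We call the rank $i$ *disclosed* if some estimator $\hat x$ satisfies $N(\hat x-x_i)\to0$ in probability.

The nominal position of rank $i$ is $\xi_i=2i/(N+1)-1$, and its depth is $\nu=\min(i,N+1-i)$. If $\xi_i\ge0$, then $\int_{x_i}^1g$ has the Beta$(\nu,N+1-\nu)$ distribution. Hence

$$1-x_i=(1-\xi_i)\{1+o(1)+O_P(\nu^{-1/2})\}, \tag{3}$$

and a symmetric statement holds if $\xi_i<0$.

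For $0\le\tau<1$, let $r_\tau=\sqrt{1-\tau^2}$. Define $w_\tau(z)$ by $z=r_\tau(w_\tau+1/w_\tau)/2$ and $|w_\tau|\ge1$. Then $G_\tau=\log|w_\tau|$ is the Green function of the complement of $[-r_\tau,r_\tau]$ with pole at infinity. Our rate function is

$$J_\alpha(z)=\int_0^\alpha G_\tau(z)\,d\tau. \tag{4}$$

For real $x$, it vanishes exactly when $x^2+\alpha^2\le1$. For $r_\alpha<|x|<1$, differentiation in $\alpha$ verifies that

$$J_\alpha(x)=\alpha\operatorname{artanh}\frac{u}{|x|}+|x|\operatorname{artanh}\frac u\alpha-\operatorname{artanh}\frac{u}{\alpha|x|},\qquad u=\sqrt{x^2+\alpha^2-1}. \tag{5}$$

We abbreviate $r=r_\alpha$ and $w=w_\alpha$, and let $\Omega=\{t:r<|t|\le1\}$. The Green function with pole at $s\in\Omega$ is

$$\Gamma(z,s)=\log\left|\frac{w(z)w(s)-1}{w(z)-w(s)}\right|.$$

Finally, $\theta_t=\arccos t$. The letter $C$ denotes constants that depend only on $\bar\alpha$ and, in Lemmas 3–5, on a fixed number $\eta$.

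## 3 Theoretical Properties of Recovery from Local Moments

We first bound the disagreement among matching samples, and then the accuracy of an arbitrary estimator.

**Theorem 1:** *Assume (2) and $M\to\infty$, and let $\varepsilon>0$. With probability tending to one,*

$$NW_i\le\exp\{-NJ_\alpha(x_i)+\varepsilon M\} \tag{6}$$

*simultaneously for all $i$ such that $NJ_\alpha(x_i)\ge\varepsilon M$.*

**Theorem 2:** *Assume (2). Let $i$ be any sequence of ranks and $\hat x$ any sequence of estimators, which may depend on $g$.*

*(i) If $M\to\infty$, then for every $\varepsilon>0$,*

$$\Pr\big[\,N|\hat x-x_i|\le\exp\{-NJ_\alpha(\xi_i)-\varepsilon M\}\,\big]\to0. \tag{7}$$

*(ii) Suppose either that $M$ is bounded, or that $M\to\infty$ and $\liminf(1-\xi_i^2)/\alpha^2>1$. Then $\Pr[N|\hat x-x_i|\le\delta_N]\to0$ for every sequence $\delta_N\to0$.*

When $k$ is proportional to $N$, there is no need to search for a matching sample. By Newton's identities, (1) gives the top $k+1$ coefficients of $\Pi(z)=\prod_j(z-x_j)$. Let $U(z)=\frac12\int_{-1}^1\log|z-t|\,dt$. Among real polynomials of degree $N$ with these top coefficients, let $\hat\Pi$ minimize

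$$\max_{-1\le t\le1}|\hat\Pi(t)|\,e^{-NU(t)}. \tag{8}$$

This is a semi-infinite linear program in the $N-k$ missing coefficients.

**Theorem 3:** *Assume (2) and $\alpha\to\alpha_0>0$. Let $\hat x_1\le\cdots\le\hat x_N$ be the real parts of the zeros of $\hat\Pi$. Then Theorem 1 holds with $|\hat x_i-x_i|$ in place of $W_i$.*

The proofs rest on five Lemmas. The first describes Rakhmanov's measure, written as a mixture of arcsine laws in the manner of Buyarov and Rakhmanov (1999).

**Lemma 1:** *Let $0<\beta\le(1+\bar\alpha)/2$, and let $\mu_\beta$ be the measure on $[-1,1]$ with density*

$$\mu_\beta'(x)=\frac1\pi\arcsin\min\Big\{1,\frac{\beta}{\sqrt{1-x^2}}\Big\}\le\min\Big\{\frac12,\frac{\beta}{2\sqrt{1-x^2}}\Big\}.$$

*(a) $\mu_\beta$ has mass $\beta$, and $\int\log|z-t|\,d\mu_\beta(t)-J_\beta(z)$ is constant in $z$.*

*(b) On $[-1,1]$ we have $G_\beta\le\operatorname{artanh}\beta\le C\beta$ and $J_\beta(x)\ge\frac12(\beta-\sqrt{1-x^2})_+^2$. For all real $x,x'$, we have $|J_\beta(x)-J_\beta(x')|\le C\beta|x-x'|^{1/2}$.*

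*(c) $J_\alpha(t)=\alpha G_\alpha(t)-\frac12\int_\Omega\Gamma(t,s)\,ds$ for $t\in\Omega$.*

*(d) If $M\to\infty$, then $NJ_\alpha(x_i)=NJ_\alpha(\xi_i)+o_P(M)$.*

**Proof of Lemma 1:** The arcsine law $\omega_\tau$ on $[-r_\tau,r_\tau]$ has density $\pi^{-1}(1-x^2-\tau^2)^{-1/2}$ and satisfies $\int\log|z-t|\,d\omega_\tau(t)=G_\tau(z)+\log(r_\tau/2)$. Integration in $\tau$ gives $\mu_\beta=\int_0^\beta\omega_\tau\,d\tau$ and (a).

For real $x$, $G_\tau(x)=\operatorname{arcosh}\max(1,|x|/r_\tau)$, which is Hölder continuous of order $1/2$. For $r_\tau<|x|\le1$, it equals $\operatorname{artanh}(\sqrt{x^2-r_\tau^2}/|x|)$, and so lies between $\tau-\sqrt{1-x^2}$ and $\operatorname{artanh}\tau$. This gives (b).

Since $\mu_\alpha'=1/2$ on $\Omega$, part (a) shows that the difference of the two sides in (c) extends harmonically to the complement of $[-r,r]$. It is bounded and has boundary values zero, so it vanishes.

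For (d), we pass to subsequences. If $\nu/M$ is bounded, (3) gives $x_i-\xi_i=o_P(\alpha^2)$, and (b) applies. If $\nu/M\to\infty$, both values of $J_\alpha$ are zero with probability tending to one. This completes the proof.

The next lemma says that a function with many vanishing moments and few sign changes in $\Omega$ is small on $\Omega$.

**Lemma 2:** *Let $D$ be a bounded function on $[-1,1]$, orthogonal to all polynomials of degree at most $l$, where $l\ge1$. Let $\zeta_1,\dots,\zeta_d\in\Omega$, and suppose that $D(t)\prod_j(t-\zeta_j)$ does not change sign on either component of $\Omega$. Then*

$$\int_\Omega|D(t)|\exp\Big\{(l-1)G_\alpha(t)-\sum_{j=1}^d\Gamma(t,\zeta_j)\Big\}\,dt\le(4d+4)\int_{-1}^1|D|. \tag{9}$$

**Proof of Lemma 2:** Put

$$F(w)=\pm w^{l'}\prod_{j=1}^d\frac{w-w(\zeta_j)}{w\,w(\zeta_j)-1}.$$

The function $w(t)$ is increasing on $\Omega$ and has the sign of $t$. We can therefore choose the sign and $l'\in\{l-1,l\}$ so that $D(t)F(w(t))\ge0$ on $\Omega$. The left side of (9) is then at most $\int_\Omega DF$.

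On $|w|=1$ we have $|F|=1$. Expand $F=\sum_{j\le l'}b_jw^j$ in $|w|\ge1$, with real $b_j$. The part $F_-=\sum_{j<0}b_jw^j$ is a rational function of degree at most $d$. We bound it by an argument known from systems theory (Boyd and Doyle, 1987).

The Hankel matrices $(b_{-j-j'-1})_{j,j'\ge0}$ and $(b_{-j-j'-2})_{j,j'\ge0}$ have rank at most $d$, by Kronecker's theorem. They have norm at most one, being blocks of the operator of multiplication by $F$ on the circle. Their trace norms are thus at most $d$. Summing the absolute values of their diagonal entries gives $\sum_{j<0}|b_j|\le2d$.

Now

$$p=b_0+\sum_{j=1}^{l'}b_j(w^j+w^{-j})$$

is a polynomial in $t$ of degree at most $l$. On $|w|=1$, that is, for $t\in[-r,r]$, it equals $2\operatorname{Re}(F-F_-)-b_0$. Hence $|p|\le4d+3$ there. The difference $F-p$ is analytic in $|w|\ge1$, including infinity, so $|F-p|\le4d+4$ by the maximum principle. Since $\int_{-1}^1Dp=0$,

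$$\int_\Omega DF=\int_\Omega D(F-p)-\int_{-r}^rDp\le(4d+4)\int_{-1}^1|D|.$$

This completes the proof.

For the lower bound, we shall move a subsample without changing its moments. The motion is localized by a construction of Ingham (1934).

**Lemma 3:** *Let $0<\eta<1/2$, $k\ge1$ and $\hat x\in[-1,1]$. There is a polynomial $q$ of degree at most $\eta k/2$ such that, on $[-1,1]$,*

$$0\le q(t)\le C\exp\{-(k|\theta_t-\theta_{\hat x}|)^{3/4}\},\qquad q(t)\ge1\ \text{ if }\ k|\theta_t-\theta_{\hat x}|\le1. \tag{10}$$

**Proof of Lemma 3:** Take $e_j$ proportional to $j^{-6/5}$, with $\sum_{j\ge1}e_j=\eta/4$. Let $\Psi(u)=C\prod_j\{\sin(e_ju)/(e_ju)\}^2$, with $C$ chosen so that $\Psi\ge1$ on $[-1,1]$. The Fourier transform of $\Psi$ is supported in $[-\eta/2,\eta/2]$. Each factor with $e_j|u|\ge2$ is at most $1/4$, so $\Psi(u)\le C\exp(-|u|^{5/6}/C)$. By Poisson summation,

$$q(\cos\theta)=\sum_{\pm}\sum_{l\in\mathbb Z}\Psi\big(k(\theta\pm\theta_{\hat x}+2\pi l)\big)$$

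is an even trigonometric polynomial of degree at most $\eta k/2$. For $\theta\in[0,\pi]$, every argument has modulus at least $k|\theta-\theta_{\hat x}|$, and (10) follows. This completes the proof.

Lemmas 4 and 5 use the following setting. Assume $M\ge1$. Fix $\eta\in(0,1/2)$ so small that $\beta=\alpha(1+\eta)/(1-\eta)$ is at most $(1+\bar\alpha)/2$. The measure $\Lambda=(1-\eta)N\mu_\beta$ has mass $(1+\eta)k$ and a density $\lambda\le N/2$.

Mark each observation $x$ independently with probability $\lambda(x)/\{Ng(x)\}$, which is at most $1-\eta/2$ for large $N$. Write $c=x_i$, let $A$ be the set of marked observations other than $c$, and put

$$A^*=A\cup\{c\},\qquad P(z)=\prod_{u\in A^*}(z-u),\qquad R(t)=R_0+k|\theta_t-\theta_c|.$$

We suppose that the nonrandom sequences $R_0\ge1$ and $J^*\ge0$ are such that, with probability tending to one,

$$J_\beta(c)\le J^*,\qquad R(t)\ge\eta M\ \text{ whenever }\ r_\beta\le|t|\le1. \tag{11}$$

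For a constant $K$, let $\rho(t)=1/\{KNR(t)^2\}$.

**Lemma 4:** *Let $\varepsilon>0$. For every sufficiently large constant $K$ and all large $N$, there is probability at least $1-\varepsilon$ that (11) and the following statements hold.*

*(a) No observation is within $1/(KN)$ of $\pm1$, and none other than $c$ is within $1/(KN)$ of $c$.*

*(b) $|A|\ge(1+\eta/2)k$ and $\sum_{u\in A^*}R(u)^{-2}\le K$.*

*(c) For every $u\in A^*$, with sums over $v\in A^*\setminus\{u\}$,*

$$\Big|\sum_v\frac1{u-v}\Big|\le\frac1{\rho(u)},\qquad\sum_v\frac1{(u-v)^2}\le\frac1{\rho(u)^2}.$$

*(d) For every $u\in A^*$, $\;|P'(u)|\ge|P'(c)|\exp\{-NJ^*-KR(u)^{2/3}\}$.*

**Proof of Lemma 4:** Since $g\le1$ for large $N$, comparison with uniform spacings shows that (a) fails with probability at most $4/K$.

We next compare $A$ with a Poisson process of intensity $\Lambda$. Given $c$, the parts of $A$ on the two sides of $c$ are independent. The right part consists of a binomial number of independent points from $\Lambda$ restricted to $(c,1)$ and normalized.

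Let $m_+=N\int_c^1g$ and $j=N+1-i$. Let $Z$ and $Z'$ be independent Poisson variables with means $\Lambda(c,1)$ and $m_+-\Lambda(c,1)\ge\eta m_+/2$. The binomial law in question is that of $Z$ given $Z+Z'=j-1$. Its density relative to the law of $Z$ is therefore at most

$$\max_l\Pr[Z'=l]\big/\Pr[Z+Z'=j-1].$$

For a large constant $C_1$, the conditions $|m_+-j|\le C_1\sqrt j$ and $m_+\ge j/C_1$ hold with probability as close to one as we wish. Under them, Stirling's formula shows that numerator and denominator are both of order $j^{-1/2}$. The left part is treated in the same way.

Thus, outside a set of values of $c$ of probability $\varepsilon/4$, the conditional law of $A$ has a uniformly bounded density relative to the Poisson law. It remains to fix $c$ satisfying (11), take $A$ to be Poisson, and show that the probability of failure of (b)–(d) is uniformly small for large $K$ and $N$.

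In the variable $\theta$, the density of $\Lambda$ is at most $k$. Hence, for $\phi\ge0$,

$$\int\phi(R(u))\,d\Lambda(u)\le2\int_1^\infty\phi(s)\,ds. \tag{12}$$

Part (b) follows from $k\to\infty$, (12) and Markov's inequality.

For (c) and (d), we use the Mecke formula (Last and Penrose, 2018, Theorem 4.1). It gives the expected number of points of $A$ at which a condition fails as the $\Lambda$-integral of the probability that it fails at a fixed point $u$ added to $A$. We may discard the points $u\ne c$ with $|u-c|\le4/(KN)$, a set of $\Lambda$-measure at most $4/K$. For the remaining $u$, and for $u=c$, we claim that the failure probability is at most

$$7/(KR^2)+C\exp(-KR^{1/6}/4),\qquad R=R(u). \tag{13}$$

By (12), this claim finishes the proof.

Consider (c), and write $\rho=\rho(u)$. If $u\neq c$, the term $v=c$ satisfies $|u-c|^{-1}\le1/(4\rho)$. The probability of a Poisson point within $\rho$ of $u$ is at most $N\rho$. Restrict both sums to Poisson points with $|u-v|>\rho$. The variance of the first sum and the mean of the second are then at most $N/\rho$.

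Because $\lambda\le N/2$, the mean of the first sum differs by at most $CN$ from the real part of $\int(z-v)^{-1}d\Lambda(v)$ at $z=u+\mathrm i\rho$. We have

$$\int\frac{d\mu_\beta(v)}{z-v}=\int_0^\beta\frac{d\tau}{\sqrt{z^2-1+\tau^2}}=\log Y,\qquad Y=\frac{\beta+\sqrt{z^2-r_\beta^2}}{\sqrt{z^2-1}}.$$

Since $Y-1/Y=2\beta/\sqrt{z^2-1}$, it follows that $\big|\log|Y|\big|\le2\beta|z^2-1|^{-1/2}$. Also $|z^2-1|\ge\max(1-u^2,\rho)$. So $\big|\log|Y|\big|$ is at most $2$ if $|u|\le r_\beta$. Otherwise it is at most $C\sqrt{KM}\,R\le C\sqrt K R^{3/2}$, by (11).

For large $K$, the mean of the first sum is therefore at most $1/(4\rho)$ in modulus. Chebyshev's and Markov's inequalities now bound the failure probability of (c) by $7N\rho=7/(KR^2)$.

Part (d) is trivial for $u=c$. For an added point $u\ne c$,

$$\log\Big|\frac{P'(c)}{P'(u)}\Big|=\sum_{v\in A}\varphi(v),\qquad\varphi(v)=\log\Big|\frac{c-v}{u-v}\Big|.$$

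Lemma 1(a) gives $\int\varphi\,d\Lambda=(1-\eta)N\{J_\beta(c)-J_\beta(u)\}\le NJ^*$. In the factorization

$$2|u-v|=|e^{\mathrm i\theta_v}-e^{\mathrm i\theta_u}|\,|e^{-\mathrm i\theta_v}-e^{\mathrm i\theta_u}|,$$

each factor is at least $(2/\pi)|\theta_v-\theta_u|$. Each changes by at most $|\theta_u-\theta_c|$ when $u$ is replaced by $c$. Hence

$$|\varphi(v)|\le2\log\Big(1+\frac{2|\theta_u-\theta_c|}{\min(|\theta_v-\theta_u|,|\theta_v-\theta_c|)}\Big),$$

and so $\int\varphi^2e^{|\varphi|/4}d\Lambda\le Ck|\theta_u-\theta_c|\le CR$. With $\tau=R^{-1/2}/4$, we obtain

$$\mathrm E\exp\Big\{\tau\Big(\sum_{v\in A}\varphi(v)-\int\varphi\,d\Lambda\Big)\Big\}=\exp\int(e^{\tau\varphi}-1-\tau\varphi)\,d\Lambda\le C.$$

Markov's inequality gives the second term of (13). This completes the proof.

**Lemma 5:** *In the same setting, for every $\varepsilon>0$ there is a constant $L$ such that, for large $N$, every estimator satisfies*

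$$\Pr\big[\,N|\hat x-c|\le\exp\{-NJ^*-LR_0^{2/3}\}\,\big]\le2\varepsilon. \tag{14}$$

**Proof of Lemma 5:** We may assume $\hat x\in[-1,1]$. Take $q$ from Lemma 3 and $K\ge\pi^2/\eta$ from Lemma 4. Let $\mathcal E$ be the event that the conclusions of Lemma 4 hold and the event in (14) occurs. We show that $\Pr[\mathcal E]\le\varepsilon$.

Firstly, we show that on $\mathcal E$ the points of $A^*$ can be moved. We use the elementary inequality

$$|\theta_t-\theta_u|\le\pi\min\big\{|t-u|/\sqrt{1-u^2},\ |t-u|^{1/2}\big\}.$$

Apply the first bound if $|u|\le r_\beta$, and the second together with (11) otherwise. This gives

$$k|\theta_t-\theta_u|\le1\quad\text{whenever }|t-u|\le\rho(u). \tag{15}$$

For large $L$ we have $|\hat x-c|\le\rho(c)$ on $\mathcal E$, and hence $q(c)\ge1$.

Put $s(u)=\rho(u)/\{KR(u)^2\}\le\rho(u)/4$. By Lemma 4(a) and (c), the intervals $(u-s(u),u+s(u))$, $u\in A^*$, are disjoint and lie in $(-1,1)$. By Lemma 4(b),

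$$\sum_{u\in A^*}\frac{s(u)}{\rho(u)}=\sum_{u\in A^*}\sqrt{Ns(u)}\le1. \tag{16}$$

With $s=s(u)$, we have $P(u\pm s)=\pm sP'(u)\prod_{v\ne u}\{1\pm s/(u-v)\}$. The product is at least $1/2$, by Lemma 4(c) and the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Thus $P(u+s)$ and $P(u-s)$ have opposite signs. Lemma 4(d), (10) and (15) give

$$|P(u\pm s)|\ge\frac{|P'(c)|\,e^{-NJ^*-KR(u)^{2/3}}}{2K^2NR(u)^4},\qquad q(u\pm s)\le Ce^{-(R(u)-R_0)^{3/4}}.$$

Note that $R^4\le\exp(6R^{2/3})$ and $R^{2/3}\le R_0^{2/3}+(R-R_0)^{2/3}$. There is therefore a constant $L_1$, independent of $L$, such that $|a\,q(u\pm s)|<|P(u\pm s)|$ for all $u\in A^*$ whenever

$$|a|\le\Delta|P'(c)|,\qquad\Delta=N^{-1}\exp\{-NJ^*-L_1R_0^{2/3}\}. \tag{17}$$

For such $a$, the zeros of $P+aq$ are real points $u+d_u$ with $|d_u|<s(u)$. By Lemma 4(a), the point $c+d_c$ still has rank $i$ in the whole sample. Since $\deg q\le|A^*|-k-1$, the top $k+1$ coefficients of $P$ are unchanged, and so are the power sums (1).

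Next, we show that the moved sample is almost as likely as the original one. Condition on the observations outside $A^*$ and on the randomization of the estimator. The ordered points of $A^*$ then have density proportional to $g(c)\prod_{u\in A}\lambda(u)$, on the set where the point of rank $i$ belongs to $A^*$. The map from zeros to coefficients has Jacobian $V=\prod_{u<v}(v-u)$ in modulus. So the coefficients of $P$ have density proportional to

$$g(c)\prod_{u\in A}\lambda(u)\Big/V \tag{18}$$

on the image of that set, and zero elsewhere.

We compare the three factors before and after the move. The first is multiplied by at least $1/2$, by (2).

The function $y\mapsto\log\arcsin(y^{-1/2})$ on $[1,\infty)$ has derivative at most $(y-1)^{-1/2}/2$ in modulus. Hence

$$|\log\lambda(u+d_u)-\log\lambda(u)|\le\sqrt{2|d_u|}/\beta\le\sqrt{2Ns(u)},$$

where we used $M\ge1$. By (16), the second factor is multiplied by at least $e^{-\sqrt2}$.

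The change in $\log V$ is

$$\sum_{u<v}\log\Big(1+\frac{d_v-d_u}{v-u}\Big)\le\sum_ud_u\sum_{v\ne u}\frac1{u-v}\le1,$$

by Lemma 4(c) and (16). Altogether, (18) is multiplied by at least $e^{-4}$.

Finally, condition also on the top $k+1$ coefficients of $P$. This fixes (1), and so fixes $\hat x$ and $q$. We may suppose that $|A|\ge(1+\eta/2)k$, since otherwise $\mathcal E$ is empty. Condition further on the line $\{P_a=P_0+aq:a\in\mathbb R\}$ that contains $P$. By Fubini's theorem, the conditional density $\psi(a)$ is proportional to (18).

Let $\mathcal A$ be the set of $a$ for which $\mathcal E$ occurs, and let $c(a)$ be the point of rank $i$. For $a\in\mathcal A$, we have shown that $\psi\ge e^{-4}\psi(a)$ on an interval of length $2\Delta|P_a'(c(a))|$. Since $\psi$ integrates to one,

$$\psi(a)\le\frac{e^4}{2\Delta|P_a'(c(a))|}.$$

On $\mathcal A$, the map $a\mapsto c(a)$ is one-to-one, with inverse $a=-P_0(c)/q(c)$. Moreover, $|da/dc|=|P_a'(c)|/q(c)\le|P_a'(c)|$. The values $c(a)$ lie in an interval about $\hat x$ of length $2N^{-1}\exp\{-NJ^*-LR_0^{2/3}\}$. A change of variables gives

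$$\int_{\mathcal A}\psi(a)\,da\le\exp\{4-(L-L_1)R_0^{2/3}\}\le\varepsilon$$

for large $L$. This completes the proof.

We turn to the theorems.

**Proof of Theorem 1:** By symmetry, it suffices to treat $x_i>0$. Let $\gamma=1/(NM^2)$ and $b=\lfloor1/\alpha\rfloor$, and define

$$H(\cos\theta)=\Big\{\frac{\sin(b\theta/2)}{b\sin(\theta/2)}\Big\}^6.$$

This is a polynomial of degree at most $3/\alpha=3k/M$. It satisfies $0\le H\le\min\{1,(\pi/(b\theta))^6\}$ on $[-1,1]$ and $H\ge(2/\pi)^6$ on $(r,1]$.

With probability tending to one, the following hold:

(A) Every observation in $\Omega$ is at distance at least $\gamma$ from all the others.

(B) Every interval $E\subset\Omega$ contains at most $N\int_Eg+M^{2/3}$ observations.

(C) $\sum_j\int_{-1}^{x_j}H\le M^3/N$.

Indeed, $N\int_\Omega g\le2M$. So (A) fails with probability $O(MN\gamma)=O(1/M)$, and the largest deviation of the counts in (B) is $O_P(\sqrt M)$. The sum in (C) has mean at most $N\int(1-t)H(t)\,dt\le CN\alpha^4=CM^2/N$. From now on we assume (A)–(C). All error terms below are nonrandom and uniform.

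Let $y$ be any matching sample. Let $E_j$ be the open interval between $x_j$ and $y_j$. Put $\sigma_j=1$ if $y_j\ge x_j$, and $\sigma_j=-1$ otherwise. Almost everywhere,

$$D_0(t):=\sum_j\sigma_j1_{E_j}(t)=\#\{j:y_j>t\}-\#\{j:x_j>t\}.$$

For a polynomial $\Phi$, we have $\int D_0\Phi'=\sum_j\{\Phi(y_j)-\Phi(x_j)\}$, which vanishes if $\deg\Phi\le k$. Hence $D=D_0H$ is orthogonal to all polynomials of degree at most $l=k-1-\deg H$. Using the matching moments once more,

$$\int|D|\le\sum_j\int_{-1}^{y_j}H+\sum_j\int_{-1}^{x_j}H=2\sum_j\int_{-1}^{x_j}H\le\frac{2M^3}N. \tag{19}$$

We now locate the sign changes of $D_0$. Whenever $\sigma_j\ne\sigma_{j+1}$, one of the intervals $[x_j,x_{j+1}]$ and $[y_j,y_{j+1}]$ contains the other. For each such $j$, let $z_j$ be the point of the second interval nearest to the midpoint of the first. Then $z_j$ belongs to both, so it separates $E_1,\dots,E_j$ from $E_{j+1},\dots,E_N$.

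It follows that $D_0(t)\prod(t-z_j)$ does not change sign, and that $|D_0|\ge1$ on every $E_j$. Lemma 2 thus applies to $D$, with $\zeta_1,\dots,\zeta_d$ the points $z_j$ that lie in $\Omega$. In any interval, the number of these points exceeds the number of observations by at most one. In particular, $d\le CM$.

Let $t\in(r,1]$ be at distance at least $\gamma/8$ from all the $\zeta_j$. The identity

$$\Gamma(t,s)=\log\frac{r\{w(t)w(s)-1\}^2}{2|w(t)w(s)|\,|t-s|}$$

and Lemma 1(b) give $\Gamma(t,s)\le\log(C+C\alpha^2/|t-s|)$ for $s\in\Omega$. Thus $\Gamma(t,\zeta_j)\le C\log M$. Since $e^{\Gamma(t,s)}$ is the modulus of a Möbius function of $w(s)$, each set $\{s\in\Omega:\Gamma(t,s)>u\}$ consists of at most two intervals. Apply (B) to these sets and integrate over $0<u<C\log M$. With (2) and Lemma 1(b) and (c), this yields

$$\sum_j\Gamma(t,\zeta_j)\le N\int_\Omega\Gamma(t,s)g(s)\,ds+CM^{2/3}\log M=kG_\alpha(t)-NJ_\alpha(t)+o(M).$$

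Also $(l-1)G_\alpha(t)\ge kG_\alpha(t)-C$. So the exponent in (9) is at least $NJ_\alpha(t)-o(M)$ at every such $t$.

Now let $x_i>0$ satisfy $NJ_\alpha(x_i)\ge\varepsilon M$. By Lemma 1(b), every $t$ within $\gamma$ of $x_i$ has $NJ_\alpha(t)=NJ_\alpha(x_i)+o(1)$, and so exceeds $r$. Put $\delta=\min(|y_i-x_i|,\gamma/8)$. We claim that $|D_0|\ge1$ on an interval of length $\delta$ that lies within $\gamma$ of $x_i$ and at distance at least $\gamma/8$ from every $z_j$.

If no $z_j$ is closer than $\gamma/4$ to $x_i$, take the part of $E_i$ adjacent to $x_i$. Otherwise, (A) shows that the close point is $z_i$ or $z_{i-1}$. Suppose it is $z_i$; the other case is symmetric. The midpoint of $[x_i,x_{i+1}]$ is at least $x_i+\gamma/2$, so $z_i=y_{i+1}$. Hence $E_{i+1}$ contains $(x_i+\gamma/4,x_i+\gamma)$, which is free of the $z_j$. The middle part of this interval proves the claim.

Restricting the integral in (9) to the interval of the claim, and using (19), we obtain

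$$\delta\exp\{NJ_\alpha(x_i)-o(M)\}\le CM^4/N.$$

For large $N$, this gives $N\delta\le\exp\{-NJ_\alpha(x_i)+\varepsilon M/2\}\le e^{-\varepsilon M/2}<N\gamma/8$. Therefore $\delta=|y_i-x_i|$, and (6) follows. This completes the proof.

**Proof of Theorem 2:** For (i), Lemma 1(b) and (d) show that, with probability tending to one,

$$NJ_\beta(x_i)\le NJ_\alpha(\xi_i)+C_0\eta M,$$

where $C_0$ depends only on $\bar\alpha$. Take $NJ^*$ to be the right side and $R_0=M$, so that (11) holds. Choose $\eta<\varepsilon/(2C_0)$. Since $LM^{2/3}=o(M)$ for each fixed $L$, Lemma 5 gives (7).

For (ii), suppose first that $M\to\infty$ and $\liminf(1-\xi_i^2)/\alpha^2>1$. Then $\nu\to\infty$. For small $\eta$, (3) gives $\sqrt{1-c^2}\ge(1+\eta)\beta$ with probability tending to one. In that case $J_\beta(c)=0$, and for $|t|\ge r_\beta$,

$$k|\theta_t-\theta_c|\ge k|\sin\theta_t-\sin\theta_c|\ge k\eta\beta\ge\eta M.$$

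Lemma 5 applies with $J^*=0$ and $R_0=1$, and gives the assertion.

Suppose next that $M$ is bounded. Additional moments can only help the estimator, so we may increase $k$ until $M\ge1$. Lemma 5 then applies with $R_0=M$ and $NJ^*=CM$, both of which are bounded. This completes the proof.

**Proof of Theorem 3:** With probability tending to one, all gaps between observations are at least $N^{-3}$, and the count in every interval differs from its mean by at most $N^{2/3}$. We work on this event.

For fixed $0<a<1$, the functions $t\mapsto\log\max(|z-t|,a)$ have uniformly bounded variation on $[-1,1]$. Hence, uniformly in complex $z$,

$$\Big|\sum_j\log\max(|z-x_j|,a)-NU(z)\Big|\le Na+o(N).$$

If $|\operatorname{Re}z-x_i|=s\le N^{-3}/2$, integration of the bound on the counts gives

$$\sum_{j\ne i}\log^+\frac a{|z-x_j|}\le2Na+N^{2/3}\log(2N^3).$$

Letting $a\to0$ slowly, we obtain

$$|\Pi(z)|\le e^{NU(z)+o(N)}\ \text{ for all }z,\qquad|\Pi(z)|\ge s\,e^{NU(z)-o(N)}\ \text{ if }|\operatorname{Re}z-x_i|=s. \tag{20}$$

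The polynomial $Q=\hat\Pi-\Pi$ has degree at most $N-k-1$. Since $\Pi$ is a competitor in (8), we have $|Q|\le e^{NU+o(N)}$ on $[-1,1]$.

We now use the weighted Bernstein–Walsh argument (Saff and Totik, 1997). By Lemma 1(a), $N(U-J_\alpha)$ is, up to a constant, the integral of $\log|z-t|$ against $N(dt/2-d\mu_\alpha)$. This is a positive measure of mass $N-k$ on $[-r,r]$. So $\log|Q|-N(U-J_\alpha)$ is subharmonic off $[-r,r]$, tends to $-\infty$ at infinity, and is at most $o(N)$ on $[-r,r]$. Lemma 1(a) also gives $J_\alpha(z)\ge J_\alpha(\operatorname{Re}z)$. By the maximum principle,

$$|Q(z)|\le\exp\{NU(z)-NJ_\alpha(\operatorname{Re}z)+o(N)\}\quad\text{for all }z. \tag{21}$$

Here $M$ is of order $N$. If $NJ_\alpha(x_i)\ge\varepsilon M$, take $s=\exp\{-NJ_\alpha(x_i)+\varepsilon M/2\}$, which is exponentially small. By (20), (21) and Lemma 1(b), $|Q|<|\Pi|$ on the lines $\operatorname{Re}z=x_i\pm s$. The same inequality holds on all large circles.

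By Rouché's theorem, $\hat\Pi$ has $i-1$ zeros to the left of $\operatorname{Re}z=x_i-s$ and $i$ zeros to the left of $\operatorname{Re}z=x_i+s$. Thus $|\hat x_i-x_i|\le s$. Since $N\le e^{\varepsilon M/2}$ for large $N$, this completes the proof.

Theorems 1 and 2, with Lemma 1(b) and (d), give the exact exponent.

**Corollary 1:** *Assume (2), $M\to\infty$ and $\limsup(1-\xi_i^2)/\alpha^2<1$. Then $NJ_\alpha(\xi_i)$ is of exact order $M$, and*

$$\log(NW_i)=-\{1+o_P(1)\}\,NJ_\alpha(\xi_i). \tag{22}$$

*No estimator attains a larger exponent with probability bounded away from zero.*

Since $1-|\xi_i|=2\nu/(N+1)$ and $r$ is bounded away from zero, the circle can also be expressed in terms of ranks.

**Corollary 2:** *Assume (2), and let*

$$2\nu^*=N-\sqrt{N^2-k^2}. \tag{23}$$

*If $k/\sqrt N\to\infty$, a rank of depth $\nu$ is disclosed when $\limsup\nu/\nu^*<1$, and is not disclosed when $\liminf\nu/\nu^*>1$. If $k=O(\sqrt N)$, no rank is disclosed. In particular, the extreme observations of the bin are disclosed if and only if $k/\sqrt N\to\infty$.*

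## 4 Examples

For the largest observation, $G_\tau(1)=\operatorname{artanh}\tau$. Its exponent in (22) is therefore asymptotic to

$$NJ_\alpha(1)=\frac N2\{(1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)\}.$$

When $\sqrt N\ll k\ll N$, both this exponent and the count (23) are asymptotic to $k^2/(2N)$.

Table 1 gives values for $k$ proportional to $N$. For instance, storing half as many moments as observations discloses about 13% of the bin.

**Table 1.** Limiting share of the bin that is disclosed, and the exponent at the edge. The third column is the share found by Gauss nodes for equally spaced points (Kuijlaars, 2000).

| $\alpha=k/N$ | $1-\sqrt{1-\alpha^2}$ | $1-\sqrt{1-\alpha^2/4}$ | $J_\alpha(1)$ |
|---|---|---|---|
| 0.10 | 0.0050 | 0.0013 | 0.0050 |
| 0.25 | 0.0318 | 0.0078 | 0.0316 |
| 0.50 | 0.1340 | 0.0318 | 0.1308 |
| 0.75 | 0.3386 | 0.0730 | 0.3164 |
| 0.90 | 0.5641 | 0.1070 | 0.4946 |

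Finally, we add the counts (23) over a whole histogram, noting that a bin with $n_j\le k$ is known exactly. Let $f$ be continuous and positive on its support, a compact interval partitioned by the bins. Suppose that $h\to0$, $nh\to\infty$ and $k/(nh)\to\kappa$. The $L_1$ consistency of the ordinary histogram gives, in probability,

$$\frac1n\sum_j\Big\{n_j-\sqrt{(n_j^2-k^2)_+}\Big\}\to1-\int\sqrt{(f(x)^2-\kappa^2)_+}\,dx.$$

The sparsest bins give up the largest shares of their observations.

## 5 Discussion and Concluding Remarks

### 5.1 Discussion

#### 5.1.1 The role of equal weights

The proof of Theorem 1 shows where the gain over Gauss quadrature comes from. Suppose the sample is compared with an arbitrary positive measure having the same moments. The difference of the distribution functions can then change sign twice per observation, once at the observation and once in the following gap.

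The difference of two counting functions takes integer values, and changes sign at most once per observation. Each sign change in $\Omega$ costs one Green function in (9), so equal weights halve the cost. Theorem 2 shows that no further gain is possible to first order.

#### 5.1.2 Rounded moments

Theorem 1 does not need exact moments. Suppose only that

$$\Big|\sum_j\Phi(y_j)-\sum_j\Phi(x_j)\Big|\le N^{-1}e^{-k\operatorname{artanh}\alpha}\max_{[-1,1]}|\Phi|\qquad\text{whenever }\deg\Phi\le k.$$

The polynomial $p$ of Lemma 2 is at most $(4d+5)e^{k\operatorname{artanh}\alpha}$ in modulus on $[-1,1]$. So $\int Dp=O(M/N)$, and (19) gains at most $2/N$. The proof is otherwise unchanged.

Expanding $\Phi$ in Legendre polynomials shows that $O(k^2/N+\log N)$ digits of each Legendre sample moment of the rescaled bin are enough.

#### 5.1.3 Accuracy inside the circle

When $\alpha$ is bounded away from zero, the order $1/N$ in Theorem 2(ii) is attained. The Chebyshev–Markov–Stieltjes inequalities (Akhiezer, 1965, Section 2.5) bound the difference of the two counting functions at $t$ by $\sum_jp(x_j)^2$, for any polynomial $p$ of degree at most $k/2$ with $p(t)=1$. With $p$ taken from Lemma 3, the bound is

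$$C\sum_j\exp\{-(k|x_j-t|)^{3/4}\}.$$

Its mean is bounded when $t$ is an order statistic of any given rank. Taking $t=x_{i\pm L}$ shows that, with probability $1-O(1/L)$, every matching sample satisfies $x_{i-L}\le y_i\le x_{i+L}$. Here ranks outside $1,\dots,N$ stand for the bin edges. Hence $W_i=O_P(1/N)$.

### 5.2 Concluding Remarks

Under (2), a polynomial histogram of order $k\gg\sqrt N$ is in effect a verbatim record of about $N-\sqrt{N^2-k^2}$ observations next to the bin edges. The choice of bin origin therefore decides which observations are recorded. The fixed orders used by Sagae and Scott disclose no rank in a bin whose count tends to infinity. This last statement concerns the estimation of order statistics from the histogram alone, and is not a privacy guarantee against someone who already knows other observations.

We have not treated ranks with $\nu/\nu^*\to1$, or the exact accuracy inside the circle when $k=o(N)$. The linear program (8) has been analyzed only for $k$ proportional to $N$.
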